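\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Levenberg-Marquardt methods with inexact projections under the constrained error bound: sharp linear rate and superlinear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Levenberg-Marquardt methods with feasible inexact projections for nonlinear systems constrained to a closed convex set in $\R^n$. Gon\c calves, Gon\c calves and Oliveira proved local convergence for small, problem-dependent tolerances, under an error bound which forces all nearby zeros to be feasible. We assume the error bound only at feasible points. After a necessary change of the regularization parameter, we first prove linear convergence for every relative tolerance $\theta<1$ and determine the exact worst-case rate. We then present a corrected method which converges Q-superlinearly as the tolerances tend to zero, for every closed convex set and possibly nonisolated solutions. It eventually needs one matrix factorization and at most $n+1$ inexact projections per iteration. With suitable parameters it is Q-quadratic on polyhedra and on the spectrahedron.
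\end{abstract}

\section{Introduction}

We are concerned with the constrained nonlinear system
\begin{equation}\label{eq:prob}
F(x)=0,\qquad x\in C,
\end{equation}
where $F:\Omega\to\R^m$ is continuously differentiable on an open set $\Omega\subset\R^n$ and $C\subset\Omega$ is closed and convex. The solution set $C^*$ is assumed to be nonempty. Its points need not be isolated.

At an iterate $x_k\in C$, the unconstrained Levenberg-Marquardt step with parameter $\mu_k>0$ is the minimizer of $\|F(x_k)+F'(x_k)d\|^2+\mu_k\|d\|^2$, namely
\begin{equation}\label{eq:step}
d_k^U=-\big(F'(x_k)^TF'(x_k)+\mu_kI\big)^{-1}F'(x_k)^TF(x_k).
\end{equation}
The \emph{constrained} method minimizes the same model subject to $x_k+d\in C$, whereas the cheaper \emph{projected} method projects $x_k+d_k^U$ onto $C$; see the survey \cite{FIS}. Their analysis near a solution $x_*$ rests either on the strong error bound
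\begin{equation}\label{eq:seb}
\omega\dist(x,C^*)\le\|F(x)\|,\qquad\forall x\in B(x_*,\delta),
\end{equation}
or on the constrained error bound
\begin{equation}\label{eq:ceb}
\omega\dist(x,C^*)\le\|F(x)\|,\qquad\forall x\in C\cap B(x_*,\delta),
\end{equation}
with $\omega,\delta>0$. Condition \eqref{eq:seb} implies that every zero of $F$ near $x_*$ lies in $C$, so that the constraint is locally redundant. Condition \eqref{eq:ceb} holds, for instance, whenever $F$ is affine and $C$ is a polyhedron.

Kanzow, Yamashita and Fukushima \cite{KYF} proved quadratic convergence of the projected method under \eqref{eq:seb}, and of the constrained method under \eqref{eq:ceb}. The latter needs an increasingly accurate minimization over $C$ at each iteration; see also \cite{BF,MOT}. Without \eqref{eq:seb}, the known results for the projected method give R-linear convergence. Behling et al.\ obtained it with approximate projections under a pair of error bounds in \cite{B14}, and for the projected method under the constrained error bound in \cite{B17}.

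Feasible inexact projections were combined with Newton's method in \cite{GM,OF}, and with the step \eqref{eq:step} by Gon\c calves, Gon\c calves and Oliveira \cite{GGO}. Their method, the LMM-IP, uses $\mu_k=\|F(x_k)\|^2$ and the projection tolerance $\theta_k^2\|d_k^U\|^2$. Their main theorem \cite[Theorem~7]{GGO} assumes \eqref{eq:seb}, an $L$-Lipschitz Jacobian and
\[
\theta_k\le\bar\theta<\big(1+L^2/(4\omega^2)\big)^{-1/2}.
\]
It states that $\{x_k\}$ converges locally to a solution and that $\dist(x_k,C^*)\to0$ linearly, and superlinearly if $\theta_k\to0$.

Our goal is to obtain linear and superlinear convergence from \eqref{eq:ceb} alone, and for every $\bar\theta<1$. We first change only $\mu_k$, and prove that the worst-case R-linear rate of the LMM-IP is then exactly
\begin{equation}\label{eq:rate}
\varrho(c,\bar\theta):=\frac{c^2+\sqrt{c^4+4(1-c^2)\bar\theta^2}}{2}
\end{equation}
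(Theorem~\ref{th:lin} and Example~\ref{ex:rate}). Here $c\in[0,1)$ is the cosine of an angle between $C$ and $\ker F'(x_*)$. Under \eqref{eq:seb} we have $c=0$, and the conclusions of \cite[Theorem~7]{GGO} follow for all $\bar\theta<1$. For exact projections, where linear convergence is due to \cite{B17}, formula \eqref{eq:rate} gives $c^2$, the classical rate of alternating projections between subspaces \cite{Deutsch}. Examples show that the threshold $1$ is optimal and that the original $\mu_k$ cannot be kept.

When $c>0$, even exact projections need not give superlinear convergence. Our second result, Theorem~\ref{th:super}, recovers it. We correct the step by rank-one updates built from the inexact projections themselves. If $\theta_k\to0$, the resulting method is Q-superlinear under \eqref{eq:ceb} for \emph{every} closed convex set. It accesses $C$ only through inexact Euclidean projections, and eventually uses at most $n+1$ of them per iteration. To our knowledge, no earlier method for \eqref{eq:prob} has these properties.

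The correction builds on known ideas. Pang used the supporting halfspaces produced by projections to accelerate set intersection methods. Under a transversality condition, he obtained multi-step superlinear convergence with a very large number of stored halfspaces \cite{Pang1}, and one-step superlinear convergence for manifolds and sets with unique unit normals \cite{Pang2}. A recent quadratic result for convex sets with $C^2$ boundaries is \cite{BC}. Closest to our inner loop is the bundle step of Charisopoulos and Davis \cite{CD}, from which we take the use of at most $n$ linearizations as \emph{equations}. For nonisolated solutions they need semismoothness uniformly along the solution set, which can fail for \eqref{eq:prob} even when $C$ is an orthant (Remark~\ref{rem:cd}). Our stopping and acceptance tests let us work at the limit point alone, where convexity supplies all the regularity that is needed.

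\medskip\noindent
{\bf Outline of the paper:} Section~\ref{sec:lm} describes the LMM-IP with the new parameter, and Subsection~\ref{sec:loc} establishes its linear rate. The corrected method is presented and analyzed in Section~\ref{sec:cor}. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:fin} some final remarks.

\medskip\noindent
{\bf Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $J^\dagger$ for the pseudoinverse of $J$, and $B(x,r)$ for a closed ball. The tangent and normal cones of $C$ at $x$ are $T_C(x)$ and $N_C(x)$. A point of $C^*$ nearest to $x$ is denoted by $\bar x$. Along a sequence $\{x_k\}$ we set
\[
J_k:=F'(x_k),\qquad e_k:=x_k-\bar x_k,\qquad D_k:=\|e_k\|=\dist(x_k,C^*).
\]

\section{The LMM-IP with a monotone regularization parameter}\label{sec:lm}

We use the same inexact projections as \cite{GGO}. For compact $C$ they can be computed by the conditional gradient method.

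\begin{definition}\label{def:ip}
For $y\in\R^n$ and $\varepsilon\ge0$, an \emph{$\varepsilon$-projection} of $y$ onto $C$ is any $z\in C$ such that $\langle y-z,w-z\rangle\le\varepsilon$ for all $w\in C$. We write $z=P_C(y,\varepsilon)$.
\end{definition}

For $w\in C$ the definition gives $\|z-w\|^2\le\|y-w\|\|z-w\|+\varepsilon$. Hence, as in \cite[Proposition~1]{GGO},
\begin{equation}\label{eq:nonexp}
\|P_C(y,\varepsilon)-w\|\le\|y-w\|+\sqrt\varepsilon,\qquad\forall w\in C.
\end{equation}

From now on, LMM-IP refers to the following method.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
{\bf LMM-IP}
\begin{description}
\item[Step 0.] Choose $x_0\in C$, $\tau\in(0,2)$ and $\{\theta_j\}\subset[0,\infty)$. Set $k=0$.
\item[Step 1.] Stop if $F(x_k)=0$. Otherwise, compute $d_k^U$ from \eqref{eq:step} with
\[
\mu_k:=\min_{0\le j\le k}\|F(x_j)\|^\tau .
\]
\item[Step 2.] Set $\varepsilon_k:=\theta_k^2\|d_k^U\|^2$ and $x_{k+1}:=P_C(x_k+d_k^U,\varepsilon_k)$.
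\item[Step 3.] Increase $k$ by one and return to Step~1.
\end{description}
\end{minipage}}

\begin{remark}
Only $\mu_k$ differs from \cite{GGO}. The restriction $\tau<2$ makes the linearization error negligible, and the minimum makes $\{\mu_k\}$ nonincreasing. All convergence results below hold for every admissible choice of the inexact projections.
\end{remark}

\subsection{Sharp local rate of the LMM-IP}\label{sec:loc}

The following assumptions are in force here and in Section~\ref{sec:cor}.
\begin{itemize}
\item[{\bf(A0)}] $x_*\in C^*$, and $\delta>0$ is such that $B(x_*,\delta)\subset\Omega$.
\item[{\bf(A1)}] $F'$ is $L$-Lipschitz continuous on $B(x_*,\delta)$.
\item[{\bf(A2)}] The constrained error bound \eqref{eq:ceb} holds.
\end{itemize}
Let $L_0>0$ bound $\|F'\|$ on $B(x_*,\delta)$. For $x,y$ in this ball,
\begin{equation}\label{eq:taylor}
\|F(y)-F(x)-F'(x)(y-x)\|\le\tfrac L2\|y-x\|^2,\quad\|F(y)-F(x)\|\le L_0\|y-x\|.
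\end{equation}
Let $J_*:=F'(x_*)$, let $Q$ be the orthogonal projector onto $\ker J_*$, and define
\[
c(x_*):=\limsup_{x\to x_*,\ x\in C\setminus C^*}\frac{\|Q(x-\bar x)\|}{\|x-\bar x\|}.
\]
All nearest points $\bar x$ are allowed here, and $c(x_*):=0$ if $x_*$ is not in the closure of $C\setminus C^*$. We abbreviate $c=c(x_*)$.

\begin{proposition}\label{pr:c}
We have $c<1$. If \eqref{eq:seb} holds, then $c=0$.
\end{proposition}
\begin{proof}
Let $e=x-\bar x$ with $x\in C\setminus C^*$ and $x\to x_*$. Then $F(x)=J_*e+o(\|e\|)$, so {\bf(A2)} gives
\[
\omega\|e\|\le\|J_*\|\|(I-Q)e\|+o(\|e\|).
\]
Since $\|Qe\|^2+\|(I-Q)e\|^2=\|e\|^2$, we get $c<1$. Moreover, $F(\bar x+Qe)=o(\|e\|)$. Under \eqref{eq:seb} this yields
\[
\|e\|\le\|(I-Q)e\|+\dist(\bar x+Qe,C^*)=\|(I-Q)e\|+o(\|e\|),
\]
and so $Qe=o(\|e\|)$.
\end{proof}

The number $\varrho(c,\bar\theta)$ is the larger root of the polynomial $\lambda^2-c^2\lambda-(1-c^2)\bar\theta^2$. If $\bar\theta<1$, this polynomial is nonpositive at $c^2$ and at $\bar\theta$, and positive at $1$. Therefore
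\begin{equation}\label{eq:root}
\max\{c^2,\bar\theta\}\le\varrho(c,\bar\theta)<1.
\end{equation}

We need two preliminary facts. The first says that $C^*$ is convex up to second-order terms.

\begin{proposition}\label{pr:prox}
If $x\in\R^n$, $w\in C^*$ and $\bar x,w\in B(x_*,\delta)$, then
\[
\langle x-\bar x,w-\bar x\rangle\le\frac{L}{2\omega}\|x-\bar x\|\|w-\bar x\|^2 .
\]
\end{proposition}
\begin{proof}
Assume $x\ne\bar x$ and put $h=w-\bar x$. By \eqref{eq:taylor}, $\|F'(\bar x)h\|\le\frac L2\|h\|^2$, and hence $\|F(\bar x+sh)\|\le\frac L2(s+s^2)\|h\|^2$ for $s\in[0,1]$. As $\bar x+sh\in C\cap B(x_*,\delta)$, {\bf(A2)} gives
\[
\|x-\bar x\|=\dist(x,C^*)\le\|x-\bar x-sh\|+\frac{L}{2\omega}(s+s^2)\|h\|^2 .
\]
Equality holds at $s=0$, so the derivative of the right-hand side at $s=0$ is nonnegative. This is the claim.
\end{proof}

The second fact concerns the matrices $R(J,\mu):=\mu(J^TJ+\mu I)^{-1}$.

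\begin{proposition}\label{pr:R}
Let $0<\tilde\mu\le\mu$, $R=R(J,\mu)$ and $\tilde R=R(\tilde J,\tilde\mu)$. Then $0\prec R\preceq I$, $\|JR\|\le\sqrt\mu/2$, and
\[
\|R-\tilde R\|\le\tr R-\tr\tilde R+(n+1)\|J-\tilde J\|/\sqrt\mu .
\]
\end{proposition}
\begin{proof}
The first two claims follow from the singular value decomposition of $J$. Let $\hat R=R(\tilde J,\mu)$. The identity
\[
R-\hat R=\mu^{-1}R\big[(\tilde J-J)^T\tilde J+J^T(\tilde J-J)\big]\hat R
\]
gives $\|R-\hat R\|\le\|J-\tilde J\|/\sqrt\mu$. Since $\hat R\succeq\tilde R$, we also have
\[
\|\hat R-\tilde R\|\le\tr\hat R-\tr\tilde R\le\tr R-\tr\tilde R+n\|R-\hat R\|.
\]
Adding the two estimates completes the proof.
\end{proof}

We now analyze one iteration. Set
\[
R_k:=R(J_k,\mu_k),\qquad\alpha_k:=\langle R_ke_k,e_k\rangle,\qquad\beta_k:=\langle R_ke_{k+1},e_{k+1}\rangle .
\]

\begin{lemma}\label{le:one}
Let $\eta>0$. For all sufficiently small $\sigma>0$ the following holds. If $F(x_k)\neq0$, $\theta_k\le1$ and
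\begin{equation}\label{eq:H}
\|x_k-x_*\|\le\sigma,\qquad\mu_k\le\sigma^2,\qquad D_k\le\sigma\sqrt{\mu_k},
\end{equation}
then $\|x_{k+1}-x_k\|\le4D_k$ and
\begin{gather}
\alpha_k\le(c^2+\eta)D_k^2,\qquad\beta_k\le(c^2+\eta)D_{k+1}^2,\label{eq:ab}\\
D_{k+1}^2\le\sqrt{\alpha_k\beta_k}+\theta_k^2(D_k^2-\alpha_k)+\eta D_k^2.\label{eq:one}
\end{gather}
\end{lemma}
\begin{proof}
Take $\sigma\le\delta/10$. The constants in $O(\cdot)$ below depend only on $L$, $\omega$ and $J_*$. By \eqref{eq:step},
\[
d_k^U=-(I-R_k)e_k+g_k,\qquad g_k:=-\mu_k^{-1}R_kJ_k^T\big(F(x_k)-J_ke_k\big).
\]
From \eqref{eq:taylor}, \eqref{eq:H} and Proposition~\ref{pr:R},
\[
\|g_k\|\le\frac{LD_k^2}{4\sqrt{\mu_k}}\le\frac{L\sigma}{4}D_k.
\]
As $(I-R_k)^2\preceq I-R_k$, it follows that
\begin{equation}\label{eq:d}
\|d_k^U\|^2\le D_k^2-\alpha_k+O(\sigma)D_k^2 .
\end{equation}
For small $\sigma$ we thus have $\|d_k^U\|\le2D_k$, and \eqref{eq:nonexp} gives $\|x_{k+1}-x_k\|\le4D_k$. Consequently $D_{k+1}\le5D_k$, $\|\bar x_k-\bar x_{k+1}\|\le10D_k$, $x_{k+1}\in B(x_*,5\sigma)$ and $\bar x_k,\bar x_{k+1}\in B(x_*,\delta)$.

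Next, note that
\[
x_k+d_k^U-x_{k+1}=R_ke_k+g_k+(\bar x_k-\bar x_{k+1})-e_{k+1}.
\]
Definition~\ref{def:ip} with $w=\bar x_{k+1}$ therefore gives
\[
D_{k+1}^2\le\langle R_ke_k,e_{k+1}\rangle+\langle g_k,e_{k+1}\rangle+\langle\bar x_k-\bar x_{k+1},e_{k+1}\rangle+\theta_k^2\|d_k^U\|^2 .
\]
The first term on the right is at most $\sqrt{\alpha_k\beta_k}$, and the second is $O(\sigma)D_k^2$. By Proposition~\ref{pr:prox}, the third is at most $250LD_k^3/\omega=O(\sigma)D_k^2$. Together with \eqref{eq:d}, this proves \eqref{eq:one} for small $\sigma$.

Finally, $I-Q=J_*^\dagger J_*$, so
\[
\|(I-Q)R_k\|\le\|J_*^\dagger\|\big(\|J_kR_k\|+\|J_k-J_*\|\big)=O(\sigma).
\]
Thus $R_k=QR_kQ+O(\sigma)$, and $\langle R_ke,e\rangle\le\|Qe\|^2+O(\sigma)\|e\|^2$ for all $e$. Now \eqref{eq:ab} follows from the definition of $c$.
\end{proof}

Inequality \eqref{eq:one} does not force $D_k$ to decrease when $c$ and $\theta_k$ are close to $1$. We use instead a Lyapunov function which involves $R_k$. The rank of $F'$ may vary on $C^*$, so $R_k$ need not be close to $Q$. Its variation is controlled through its trace.

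\begin{lemma}\label{le:lyap}
Let $\theta_i\le\bar\theta<1$ for all $i$, and let $\rho\in(\varrho(c,\bar\theta),1)$. There is $M\ge1$ such that the following holds for all sufficiently small $\sigma>0$. If \eqref{eq:H} is satisfied at the iterations $0,\dots,k$, then
\[
D_{k+1}\le M\rho^{k+1-j}D_j,\qquad j=0,\dots,k.
\]
\end{lemma}
\begin{proof}
Fix $\lambda\in(\varrho(c,\bar\theta),\rho)$. By \eqref{eq:root} and the choice of $\lambda$, there is $\eta>0$ with
\[
c^2+\eta\le\lambda,\qquad c^2\lambda+(1-c^2)\bar\theta^2+2\eta\le\lambda^2 .
\]
Let $\sigma$ be so small that Lemma~\ref{le:one} applies and $\lambda\exp(2(n+1)L\sigma/\lambda)\le\rho$. For $i\le k$ define
\[
V_i:=D_i^2-\frac{\alpha_i}{2\lambda},\qquad W_{i+1}:=D_{i+1}^2-\frac{\beta_i}{2\lambda}.
\]
Then $V_i\le D_i^2$, and $W_{i+1}\ge D_{i+1}^2/2$ by \eqref{eq:ab}. Insert $\sqrt{\alpha_i\beta_i}\le\lambda\alpha_i/2+\beta_i/(2\lambda)$ into \eqref{eq:one}. Using \eqref{eq:ab} and $0\le\lambda-\bar\theta^2\le1$, we obtain
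\begin{align*}
W_{i+1}&\le(\lambda-\bar\theta^2)\alpha_i+(\bar\theta^2+\eta)D_i^2-\frac\lambda2\alpha_i\\
&\le\big[c^2\lambda+(1-c^2)\bar\theta^2+2\eta\big]D_i^2-\frac\lambda2\alpha_i\le\lambda^2V_i .
\end{align*}
For $i<k$ put $\Delta_i:=\|R_i-R_{i+1}\|$. Then
\[
V_{i+1}=W_{i+1}+\frac{\langle(R_i-R_{i+1})e_{i+1},e_{i+1}\rangle}{2\lambda}\le\Big(1+\frac{\Delta_i}{\lambda}\Big)W_{i+1}.
\]
We have $\mu_{i+1}\le\mu_i$ and $\|J_{i+1}-J_i\|\le4LD_i\le4L\sigma\sqrt{\mu_i}$. Hence Proposition~\ref{pr:R} applies, and the traces telescope:
\[
\sum_{i=j}^{k-1}\Delta_i\le n+4(n+1)L\sigma(k-j).
\]
Combining these estimates,
\[
D_{k+1}^2\le2W_{k+1}\le2\lambda^{2(k+1-j)}\exp\Big(\frac{n+4(n+1)L\sigma(k-j)}{\lambda}\Big)D_j^2 .
\]
The claim follows with $M=\sqrt2\exp(n/(2\lambda))$.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{th:lin}
Assume {\bf(A0)}--{\bf(A2)}. Let $\bar\theta\in[0,1)$ and $\rho\in(\varrho(c(x_*),\bar\theta),1)$. There are $r>0$ and $M\ge1$ such that every sequence generated by the LMM-IP with $x_0\in C\cap B(x_*,r)$ and $\theta_k\le\bar\theta$ stays in $B(x_*,\delta/2)$ and has the following properties.
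\begin{itemize}
\item[(a)] $\|x_{k+1}-x_k\|\le4\dist(x_k,C^*)$, and
\[
\dist(x_k,C^*)\le M\rho^{k-j}\dist(x_j,C^*),\qquad0\le j\le k.
\]
\item[(b)] If the sequence is infinite, it converges to some $x_\infty\in C^*$, with
\[
\|x_k-x_\infty\|\le\frac{4M}{1-\rho}\dist(x_k,C^*),\qquad\limsup_{k\to\infty}\|x_k-x_\infty\|^{1/k}\le\varrho\big(c(x_\infty),\theta_\infty\big),
\]
where $\theta_\infty:=\limsup_k\theta_k$.
\item[(c)] If \eqref{eq:seb} holds, then $\varrho(c(x_*),\bar\theta)=\bar\theta$, one can take $M=1$, and an infinite sequence satisfies
\[
\limsup_{k\to\infty}\frac{\dist(x_{k+1},C^*)}{\dist(x_k,C^*)}\le\theta_\infty .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take $M$ and $\sigma\le\delta/10$ as in Lemmas~\ref{le:one} and~\ref{le:lyap}. It suffices to show that \eqref{eq:H} holds at every iteration. Suppose that it holds at all iterations before $k$, which is vacuous for $k=0$. The two lemmas give the estimates of (a) for $x_0,\dots,x_k$, so
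\[
\|x_k-x_*\|\le r+\frac{4Mr}{1-\rho}.
\]
We choose $r$ so that the right-hand side is at most $\sigma$. If $F(x_k)\ne0$, then $\mu_k\le(L_0r)^\tau$, and $\mu_k=\|F(x_j)\|^\tau\ge(\omega D_j)^\tau$ for some $j\le k$. Since $D_k\le MD_j$ and $D_j\le Mr$,
\begin{equation}\label{eq:ratio}
\frac{D_k}{\sqrt{\mu_k}}\le M\omega^{-\tau/2}D_j^{1-\tau/2}\le M\omega^{-\tau/2}(Mr)^{1-\tau/2}.
\end{equation}
As $0<\tau<2$, a small $r$, independent of $k$, ensures \eqref{eq:H} at iteration $k$.

(b) Summing the estimates in (a) proves convergence and the first inequality. Assumptions {\bf(A0)}--{\bf(A2)} also hold at $x_\infty$, with radius $\delta/2$. Since $0\ne F(x_k)\to0$, there are infinitely many $j$ with $\mu_j=\|F(x_j)\|^\tau$. For such $j$, the tail $\{x_k\}_{k\ge j}$ is itself generated by the LMM-IP started at $x_j$. Apply what has been proved to a late tail, with $x_\infty$ in place of $x_*$ and any $\theta'\in(\theta_\infty,1)$ in place of $\bar\theta$. This bounds the upper limit by $\varrho(c(x_\infty),\theta')$. Now let $\theta'\downarrow\theta_\infty$.

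(c) By Proposition~\ref{pr:c}, $c(x_*)=c(x_\infty)=0$. For $c=0$, the estimates \eqref{eq:ab}, \eqref{eq:one} and $D_{k+1}\le5D_k$ give
\begin{equation}\label{eq:czero}
D_{k+1}^2\le(\theta_k^2+6\eta)D_k^2.
\end{equation}
Choosing $\sigma$ in (a) so that Lemma~\ref{le:one} holds with $6\eta\le\rho^2-\bar\theta^2$, we obtain $M=1$. Moreover, the index $j$ in \eqref{eq:ratio} tends to infinity with $k$, so $D_k/\sqrt{\mu_k}\to0$. Thus, for every $\sigma>0$, \eqref{eq:H} eventually holds with $x_\infty$ in place of $x_*$. Hence \eqref{eq:czero} eventually holds for every $\eta>0$.
\end{proof}

\section{Corrected version of the LMM-IP}\label{sec:cor}

The aim of this section is superlinear convergence under {\bf(A0)}--{\bf(A2)} alone. An inexact projection $z$ of $y$ provides an approximate normal $v=y-z$ to $C$. We add the equation $\langle v,\cdot-z\rangle=0$ to the Levenberg-Marquardt subproblem and project again, until the normal is either too short to be reliable or almost dependent on the earlier equations. The LMM-IP serves as a safeguard. The corrected method (C-LMM-IP) reads as follows.

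\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
{\bf C-LMM-IP}
\begin{description}
\item[Step 0.] Choose $x_0\in C$, $\tau\in(0,2)$ and $\{\theta_j\}\subset[0,1)$. Set $K_0=1$, $k=0$.
\item[Step 1.] Stop if $F(x_k)=0$. Otherwise, compute $d_k^U$ from \eqref{eq:step} with $\mu_k:=\|F(x_k)\|^\tau$. Set $i=0$, $y_0:=x_k+d_k^U$, $S_0:=R(J_k,\mu_k)$ and
\[
\varepsilon_k:=\theta_k^2\|d_k^U\|^2,\qquad\kappa_k:=\frac1{4(1+K_k\|J_k\|)}.
\]
\item[Step 2.] Compute $z_i:=P_C(y_i,\varepsilon_k)$ and $v_i:=y_i-z_i$. If
\begin{equation}\label{eq:stop}
\|v_i\|^2\le\varepsilon_k\quad\text{or}\quad\langle S_iv_i,v_i\rangle\le\kappa_k^2\|v_i\|^2,
\end{equation}
go to Step~3. Otherwise, set
\[
y_{i+1}:=y_i-\frac{\|v_i\|^2S_iv_i}{\langle S_iv_i,v_i\rangle},\qquad S_{i+1}:=S_i-\frac{S_iv_i(S_iv_i)^T}{\langle S_iv_i,v_i\rangle},
\]
increase $i$ by one and repeat Step~2.
\item[Step 3.] If
\begin{equation}\label{eq:acc}
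\|z_i-x_k\|+K_k\|F(z_i)\|\le\tfrac12K_k\|F(x_k)\|,
\end{equation}
set $x_{k+1}:=z_i$, $K_{k+1}:=K_k$ and go to Step~5.
\item[Step 4.] Run the LMM-IP from $x_k$, with constant parameter $\theta_k$, until it reaches a point $x_{k+1}$ with $\|F(x_{k+1})\|\le\|F(x_k)\|/4$. Set
\[
K_{k+1}:=\max\big\{K_k,\ 4\|x_{k+1}-x_k\|/\|F(x_k)\|\big\}.
\]
\item[Step 5.] Increase $k$ by one and return to Step~1.
\end{description}
\end{minipage}}

\begin{remark}\label{rem:fin}
(i) By the Cauchy-Schwarz inequality, $S_i\succeq0$ implies $S_{i+1}\succeq0$. The kernel of $S_{i+1}$ contains $\ker S_i$ and also $v_i\notin\ker S_i$. Hence Step~2 always ends with $i\le n$.
(ii) The matrices $S_i$ need not be formed. Each product $S_iv_i$ costs one solve with the matrix already factorized in Step~1, followed by $i$ rank-one corrections. Step~2 evaluates neither $F$ nor $F'$.
\end{remark}

The geometry of $C$ enters the rate through the function
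\[
\psi_x(t):=\max\{\dist(x+h,C):h\in T_C(x),\ \|h\|\le t\},\qquad x\in C.
\]
The following facts are standard; compare the supporting hyperplane properties in \cite[Section~4]{Pang2}.

\begin{proposition}\label{pr:psi}
For every closed convex $C$ and every $x\in C$, $\psi_x(t)=o(t)$ as $t\downarrow0$. Moreover, $\psi_x(t)=O(t^2)$ in each of the following cases:
\begin{itemize}
\item[(i)] $C$ is a polyhedron;
\item[(ii)] $C$ is defined by finitely many convex $C^2$ inequalities with a Slater point;
\item[(iii)] $C$ is the spectrahedron $\{X=X^T:X\succeq0,\ \tr X=1\}$, with the trace inner product.
\end{itemize}
\end{proposition}
\begin{proof}
The functions $h\mapsto\dist(x+th,C)/t$ are $1$-Lipschitz. As $t\downarrow0$, they tend to zero pointwise on the cone generated by $C-x$, which is dense in $T_C(x)$. The convergence is therefore uniform on $T_C(x)\cap B(0,1)$, that is, $\psi_x(t)=o(t)$.

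In case (i), $\psi_x(t)=0$ for small $t$. In case (ii), each constraint function is at most $O(\|h\|^2)$ at $x+h$ for small $h\in T_C(x)$. A convex combination with the Slater point, with weight $O(\|h\|^2)$, restores feasibility.

In case (iii), a tangent $H$ at $X$ has $\tr H=0$ and $\langle Hb,b\rangle\ge0$ for $b\in\ker X$. Let $\gamma$ be the least positive eigenvalue of $X$. For a unit vector $a+b$ with $a\perp\ker X$ and $b\in\ker X$,
\[
\langle(X+H)(a+b),a+b\rangle\ge\gamma\|a\|^2-3\|H\|\|a\|\ge-s,\qquad s:=\frac{9\|H\|^2}{4\gamma}.
\]
Thus $(X+H+sI)/(1+s\tr I)$ belongs to $C$, and it is within $O(\|H\|^2)$ of $X+H$.
\end{proof}

We first show that the method converges, and that the residual controls the distance to the \emph{limit}. Write $f_k:=\|F(x_k)\|$.

\begin{lemma}\label{le:conv}
Let $\theta_k\le\bar\theta<1$ for all $k$. There is $r>0$ such that, for $x_0\in C\cap B(x_*,r)$, the C-LMM-IP is well defined, Step~4 takes a uniformly bounded number of iterations, and $f_{k+1}\le f_k/2$. If $\{x_k\}$ is infinite, then $K_k\uparrow K<\infty$ and $x_k\to x_\infty\in C^*\cap B(x_*,\delta/2)$. Moreover, $t_k:=\|x_k-x_\infty\|$ satisfies
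\begin{gather}
f_k/L_0\le t_k\le\tfrac12Kf_k\qquad\text{for all }k,\label{eq:tk}\\
t_k\le\tfrac38Kf_k\qquad\text{if Step~4 is executed at iteration }k.\label{eq:tk4}
\end{gather}
\end{lemma}
\begin{proof}
By Theorem~\ref{th:lin}(a), {\bf(A2)} and \eqref{eq:taylor}, there are $r_1\in(0,\delta/2]$, $A\ge1$ and an integer $\ell$ with the following property. Started at any $x\in C\cap B(x_*,r_1)$ with parameters at most $\bar\theta$, the LMM-IP divides the residual by at least $4$ within $\ell$ iterations, and stays within distance $A\|F(x)\|/4$ of $x$. Put $r=r_1/(1+AL_0)$.

Suppose that $x_0,\dots,x_k\in B(x_*,r_1)$ and $F(x_k)\neq0$. Then the iterations $j\le k$ are well defined and $K_{j+1}\le A$. Whether $x_{j+1}$ comes from Step~3 or from Step~4,
\begin{equation}\label{eq:key}
\|x_{j+1}-x_j\|+K_{j+1}f_{j+1}\le\tfrac12K_{j+1}f_j .
\end{equation}
Hence $f_{j+1}\le f_j/2$ and $\|x_{k+1}-x_0\|\le Af_0\le AL_0r$, so that $x_{k+1}\in B(x_*,r_1)$. By induction these estimates hold for all $k$. They imply the convergence of $\{K_k\}$ and $\{x_k\}$.

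By \eqref{eq:key},
\[
\|x_{j+1}-x_j\|\le K\big(\tfrac12f_j-f_{j+1}\big)\le\tfrac12K(f_j-f_{j+1}).
\]
Summation over $j\ge k$ gives the upper bound in \eqref{eq:tk}. The lower bound comes from \eqref{eq:taylor}. If Step~4 is executed, then
\[
t_k\le\|x_{k+1}-x_k\|+t_{k+1}\le\tfrac14Kf_k+\tfrac18Kf_k. \qedhere
\]
\end{proof}

In the next two lemmas we fix an infinite sequence as in Lemma~\ref{le:conv}, assume $\theta_k\to0$, and translate the origin so that $x_\infty=0$. Let $J:=F'(0)$, let $Q_0$ be the orthogonal projector onto $\ker J$, and define
\[
\nu:=\min\{\tau,2-\tau\}\in(0,1],\qquad\zeta_k:=\theta_k+t_k^\nu+\frac{\psi_{x_\infty}(4t_k)}{t_k}.
\]
By Proposition~\ref{pr:psi}, $\zeta_k\to0$. Note also that $\kappa_k\ge\kappa:=1/(4+4KL_0)>0$. The constants in $O(\cdot)$ may depend on the sequence, but not on $k$ or $i$. The dependence of $y_i,z_i,v_i,S_i$ on $k$ is not displayed.

\begin{lemma}\label{le:start}
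We have $S_0=Q_0+O(\zeta_k)$, $y_0=Q_0x_k+O(\zeta_kt_k)$ and $\sqrt{\varepsilon_k}=O(\zeta_kt_k)$.
\end{lemma}
\begin{proof}
Let $G=(J_k^TJ_k+\mu_kI)^{-1}J_k^T$. Since $\|J_k-J\|\le Lt_k$, for large $k$ each singular value of $J_k$ is either at most $Lt_k$ or bounded away from zero. Hence $\|G\|=O(1+t_k/\mu_k)$. From $I-S_0=GJ_k$, $S_0J_k^T=\mu_kG$ and $I-Q_0=J^T(J^\dagger)^T$ we get
\begin{align*}
(I-S_0)Q_0&=G(J_k-J)Q_0=O(t_k+t_k^2/\mu_k),\\
S_0(I-Q_0)&=\big[\mu_kG+S_0(J-J_k)^T\big](J^\dagger)^T=O(\mu_k+t_k).
\end{align*}
By \eqref{eq:tk}, $\mu_k$ lies between two positive multiples of $t_k^\tau$, so both expressions are $O(t_k^\nu)$. Their difference is $Q_0-S_0$, which proves the first claim. Next, $F(x_k)=J_kx_k+O(t_k^2)$, and so
\[
y_0=x_k-GF(x_k)=S_0x_k+O(\|G\|t_k^2)=Q_0x_k+O(t_k^{1+\nu}).
\]
In particular $\|d_k^U\|=O(t_k)$, and $\sqrt{\varepsilon_k}=O(\theta_kt_k)$.
\end{proof}

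The next lemma shows that each correction removes one dimension from the error, up to terms of order $\zeta_kt_k$.

\begin{lemma}\label{le:inner}
For all large $k$, the index $i$ at which Step~2 ends satisfies
\begin{gather}
i\le\min\{\dim\ker J,\ \dim\spn N_C(0)\},\label{eq:count}\\
\max\{\|y_i\|,\|y_i-x_k\|\}\le t_k+O(\zeta_kt_k),\label{eq:y}\\
\|v_i\|+K_k\|F(z_i)\|\le\tfrac14\|y_i\|+O(\zeta_kt_k).\label{eq:quarter}
\end{gather}
\end{lemma}
\begin{proof}
We claim that, for each index $i$ reached in Step~2, there is an orthogonal projector $Q_i$, depending on $k$, onto a subspace of codimension $i$ in $\ker J$ such that
\begin{equation}\label{eq:ind}
S_i=Q_i+O(\zeta_k),\qquad y_i=Q_ix_k+O(\zeta_kt_k).
\end{equation}
For $i=0$ this is Lemma~\ref{le:start}. The induction below has at most $n$ steps by Remark~\ref{rem:fin}, so the constants remain uniform.

Assume \eqref{eq:ind} for some $i$. By \eqref{eq:nonexp}, $\|z_i\|\le\|y_i\|+\sqrt{\varepsilon_k}\le2t_k$ for large $k$. Since $2z_i\in T_C(0)$, there is $w\in C$ with $\|w-2z_i\|\le\psi_{x_\infty}(4t_k)$. Testing Definition~\ref{def:ip} with $0$ and with $w$, we find
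\[
-\varepsilon_k\le\langle v_i,z_i\rangle\le\varepsilon_k+\|v_i\|\psi_{x_\infty}(4t_k).
\]
Whenever $\|v_i\|^2>\varepsilon_k$, the unit vector $u_i:=v_i/\|v_i\|$ therefore satisfies $\langle u_i,z_i\rangle=O(\zeta_kt_k)$. With $p_i:=Q_iu_i$, it follows from \eqref{eq:ind} that
\begin{equation}\label{eq:v}
\begin{aligned}
\|v_i\|=\langle u_i,y_i-z_i\rangle&=\langle p_i,Q_ix_k\rangle+O(\zeta_kt_k),\\
\langle S_iu_i,u_i\rangle&=\|p_i\|^2+O(\zeta_k).
\end{aligned}
\end{equation}

Suppose that \eqref{eq:stop} fails. Then \eqref{eq:v} is valid, and $\|p_i\|\ge\kappa/2$ for large $k$. The matrix $Q_{i+1}:=Q_i-p_ip_i^T/\|p_i\|^2$ is the orthogonal projector onto a hyperplane of the range of $Q_i$. As $S_iu_i=p_i+O(\zeta_k)$, we obtain $S_{i+1}=Q_{i+1}+O(\zeta_k)$ and
\begin{align*}
y_{i+1}=y_i-\frac{\|v_i\|S_iu_i}{\langle S_iu_i,u_i\rangle}
&=Q_ix_k-\frac{\langle p_i,x_k\rangle}{\|p_i\|^2}p_i+O(\zeta_kt_k)\\
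&=Q_{i+1}x_k+O(\zeta_kt_k).
\end{align*}
This proves the claim. It implies \eqref{eq:y} and $i\le\dim\ker J$.

Now let $i$ be the final index. If $\|v_i\|^2\le\varepsilon_k$, then $\|v_i\|=O(\zeta_kt_k)$. Otherwise, the second test in \eqref{eq:stop} holds, and \eqref{eq:v} together with $\kappa_k\ge\kappa$ gives $\|p_i\|\le\kappa_k+O(\zeta_k)$. By \eqref{eq:ind} and \eqref{eq:v}, in both cases
\[
\|v_i\|\le\kappa_k\|y_i\|+O(\zeta_kt_k).
\]
Since $JQ_i=0$ and $v_i,z_i=O(t_k)$,
\[
F(z_i)=J(y_i-v_i)+O(t_k^2)=-J_kv_i+O(\zeta_kt_k).
\]
The last two relations and $(1+K_k\|J_k\|)\kappa_k=1/4$ yield \eqref{eq:quarter}.

It remains to prove the second bound in \eqref{eq:count}. Suppose that $i\ge1$ is the final index for infinitely many $k$, and pass to a subsequence of these along which $u_0,\dots,u_{i-1}$ converge. For $j<i$ and $w\in C$ we have $\langle u_j,w-z_j\rangle\le\sqrt{\varepsilon_k}$, so the limits lie in $N_C(0)$. For $l<j$ we have $Q_ju_l=Q_jQ_{l+1}u_l=0$. Hence, for all scalars $a_l$,
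\[
\Big\|u_j-\sum_{l<j}a_lu_l\Big\|\ge\|Q_ju_j\|\ge\kappa/2 .
\]
The limits are thus linearly independent, and $i\le\dim\spn N_C(0)$.
\end{proof}

We arrive at our second main result.

\begin{theorem}\label{th:super}
Let $C$ be any closed convex set, assume {\bf(A0)}--{\bf(A2)}, and let $\theta_k\le\bar\theta<1$ for all $k$. There is $r>0$ such that, for $x_0\in C\cap B(x_*,r)$, the C-LMM-IP is well defined, satisfies $\|F(x_{k+1})\|\le\|F(x_k)\|/2$, and either stops at a solution or converges to some $x_\infty\in C^*$. In the latter case, if $\theta_k\to0$, then:
\begin{itemize}
\item[(a)] for all large $k$, Step~4 is not executed, and the number of inexact projections in iteration $k$ is at most
\[
1+\min\{\dim\ker F'(x_\infty),\ \dim\spn N_C(x_\infty)\};
\]
\item[(b)] the errors $t_k=\|x_k-x_\infty\|$ satisfy
\[
t_{k+1}=O\big(\theta_kt_k+t_k^{1+\min\{\tau,2-\tau\}}+\psi_{x_\infty}(4t_k)\big)=o(t_k),
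\]
and $\{x_k\}$, $\{\dist(x_k,C^*)\}$ and $\{\|F(x_k)\|\}$ converge Q-superlinearly;
\item[(c)] these sequences converge Q-quadratically if $\tau=1$, $\theta_k=O(\|F(x_k)\|)$ and $\psi_{x_\infty}(t)=O(t^2)$. The last condition holds for the sets in Proposition~\ref{pr:psi}(i)--(iii).
\end{itemize}
\end{theorem}
\begin{proof}
The first assertions are contained in Lemma~\ref{le:conv}. Let $x_\infty=0$, let $k$ be large, and let $i$ be the index at which Step~2 ends.

(a) By \eqref{eq:y} and \eqref{eq:quarter},
\[
\|z_i-x_k\|+K_k\|F(z_i)\|\le\|y_i-x_k\|+\|v_i\|+K_k\|F(z_i)\|\le\big(\tfrac54+O(\zeta_k)\big)t_k .
\]
If Step~4 were executed, \eqref{eq:tk4} would bound the right-hand side by $(\frac{15}{32}+O(\zeta_k))Kf_k$. For large $k$ this is less than $\frac12K_kf_k$, because $K_k\to K$. Then \eqref{eq:acc} would hold and Step~4 would be skipped, a contradiction. The number of projections is $i+1$, and \eqref{eq:count} applies.

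(b) By (a), $x_{k+1}=z_i$. From \eqref{eq:tk} and $K_k\ge K/2$,
\[
t_{k+1}=\|z_i\|\le K_k\|F(z_i)\|.
\]
Hence \eqref{eq:quarter} gives
\[
\|y_i\|\le\|v_i\|+t_{k+1}\le\tfrac14\|y_i\|+O(\zeta_kt_k).
\]
Thus $\|y_i\|=O(\zeta_kt_k)$, and the same inequality then gives $t_{k+1}=O(\zeta_kt_k)$. This is the stated estimate. It carries over to the other two sequences because
\[
D_k\le t_k\le\tfrac12Kf_k\le\tfrac12KL_0D_k.
\]

(c) Under these hypotheses $\zeta_k=O(t_k)$.
\end{proof}

\begin{remark}\label{rem:cd}
For a merit function $\phi$ with minimum value $0$, the analysis of nonisolated solutions in \cite{CD} assumes
\[
|\phi(x)+\langle g,w-x\rangle|=O(\|w-x\|^{1+\eta})
\]
for some $\eta>0$, uniformly over nearby points $x$, generalized gradients $g$ at $x$, and solutions $w$. Take $\phi=\|F\|+\dist(\cdot,C)$ with $F(u,v)=u$ and $C=\R^2_+$. For $x=(0,-t)$, $w=(0,t)$ and any $g\in\partial\phi(x)$, the left-hand side equals $t$, so the assumption fails. Theorem~\ref{th:super} needs no such condition.
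\end{remark}

\section{Examples}\label{sec:ex}

The examples below show that the rate and the range of tolerances in Theorem~\ref{th:lin} cannot be improved, and that $\tau<2$ is needed.

\subsection{The rate and the tolerance}

\begin{example}\label{ex:rate}
Let $c\in[0,1)$, $s=\sqrt{1-c^2}$, $C=\{t(s,c):t\ge0\}$ and $F(u,v)=u$. Then $C^*=\{0\}$, {\bf(A0)}--{\bf(A2)} hold, and $c(0)=c$. Run the LMM-IP with $\theta_k\equiv\theta$ from $x_0\neq0$, and put $b_k=1/(1+\mu_k)$. Then $d_k^U=(-b_ks\|x_k\|,0)$. For $\gamma\ge1-b_ks^2$, the worst test point for $z=\gamma x_k$ in Definition~\ref{def:ip} is $w=0$. Thus $x_{k+1}=\gamma x_k$ is admissible exactly when
\[
\gamma^2\le(1-b_ks^2)\gamma+\theta^2b_k^2s^2 .
\]

If $\theta\le1$, take for $\gamma_k$ the larger root of the corresponding equation. It depends continuously on $b_k$ and lies in $(0,1)$ whenever $0<b_k<1$. Hence $\|x_k\|$ decreases and cannot have a positive limit. So $b_k\to1$ and
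\[
\frac{\dist(x_{k+1},C^*)}{\dist(x_k,C^*)}\to\varrho(c,\theta).
\]
The rate \eqref{eq:rate} is therefore attained for every pair $(c,\theta)\in[0,1)^2$. For $\theta=1$ the limit is $1$, and the convergence is sublinear. For $\theta>1$ the choice $\gamma=1$ is admissible as soon as $1+\mu_0\le\theta^2$, so the method may stall arbitrarily close to the solution.
\end{example}

\subsection{The regularization parameter}

The next two examples share a computation. Suppose that, for fixed $a,b\in\R$ and small $t>0$,
\[
F(x_k)=\begin{pmatrix}t\\bt^2\end{pmatrix},\qquad J_k=\begin{pmatrix}1&0\\at&t\end{pmatrix},\qquad\xi:=\frac{\mu_k}{t^2}\in(0,2].
\]
For $d_k^U=t(p,q)$, equation \eqref{eq:step} reads
\[
(1+a^2t^2+\xi t^2)p+at^2q=-1-abt^2,\qquad ap+(1+\xi)q=-b.
\]
Hence, uniformly in $\xi$,
\begin{equation}\label{eq:exstep}
d_k^U=t\Big(-1,\frac{a-b}{1+\xi}\Big)+O(t^3).
\end{equation}

\begin{example}
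Under \eqref{eq:ceb} alone, any rule with $0<\mu_k\le\|F(x_k)\|^2$ can fail, even with exact projections. Let
\[
F(u,v)=(u,\,4u^2+uv),\qquad C=\{(t,t):0\le t\le\bar t\}.
\]
Then $C^*=\{0\}$ and \eqref{eq:ceb} holds with $\omega=1/\sqrt2$. At $x_k=(t,t)$ we have $a=9$, $b=5$ and $\xi\le1+25t^2$. By \eqref{eq:exstep}, the mean of the two coordinates of $x_k+d_k^U$ is at least $3t/2-O(t^3)$. For small $\bar t$, the next iterate $(t_+,t_+)$ therefore satisfies $t_+\ge\min\{5t/4,\bar t\}$. From every $x_0\neq0$, the method reaches the nonsolution $(\bar t,\bar t)$ and stays there.
\end{example}

\begin{example}
With $\mu_k=\|F(x_k)\|^2$, no positive tolerance is safe for all problems, even under \eqref{eq:seb}. Fix $\theta>0$ and let $N=1/\theta$. Take an even, smooth, compactly supported function $\varphi$ with $\varphi(N)=-5N$ and $\varphi'(N)=1$. Define $C=\{(u,v):u\ge0\}$ and
\[
F(u,v)=\big(u,\,u^2\varphi(v/u)\big)\quad(u\ne0),\qquad F(0,v)=0.
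\]
The second component is homogeneous of degree two and smooth away from the origin, so $F'$ is Lipschitz continuous. Also $C^*=\{0\}\times\R$, and \eqref{eq:seb} holds with $\omega=1$.

At $x_k=t(1,N)$ we have $a=-11N$, $b=-5N$ and $\xi=1+O(t^2)$. By \eqref{eq:exstep},
\[
y:=x_k+d_k^U=(0,-2Nt)+O(t^3),\qquad\theta^2\|d_k^U\|^2=(9+\theta^2)t^2+O(t^4).
\]
Let $z=t_+(1,-N)$ have the same second coordinate as $y$. Then $t_+=2t+O(t^3)$ and $\sup_{w\in C}\langle y-z,w-z\rangle=4t^2+O(t^4)$. So $x_{k+1}=z$ is admissible for small $t$. By symmetry in $v$, the argument can be repeated. Thus, from starting points arbitrarily close to the origin, the distance to $C^*$ can nearly double at each iteration until the iterates leave a fixed neighborhood.
\end{example}

\section{Final remarks}\label{sec:fin}

The constrained error bound suffices for both linear and superlinear convergence with feasible inexact projections. With one projection per iteration, every tolerance $\bar\theta<1$ is admissible and the worst-case rate is \eqref{eq:rate}. With at most $n$ rank-one corrections and vanishing tolerances, the convergence is Q-superlinear on every closed convex set. In the setting of Theorem~\ref{th:super}(c), a run reaches accuracy $\epsilon$ after $O(\log\log(1/\epsilon))$ inexact projections, whereas the uncorrected method may need a multiple of $\log(1/\epsilon)$. This setting includes the two feasible sets tested in \cite{GGO}, boxes and the spectrahedron.

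Our results are local, and the constants produced by the proofs may grow exponentially with $n$. We have counted projections, not the work needed to compute them, and we report no numerical experiments. The practical value of the corrections on large problems remains to be tested.

\end{document}
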